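\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:\ \ }}{\hfill$\diamond$\par\medskip}

\title{Welfare of Sequential Allocation with Few Visits per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential allocation, agents pick indivisible goods in the order given by a
policy. A chair who knows their additive utilities and how they break ties can
choose a policy under which sincere picking maximizes welfare. However, this policy
may have to change picker after every item. We ask what welfare is possible when
each agent makes at most $r$ \emph{visits}, a visit being a run of consecutive turns.
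We show that whenever it is feasible to give each agent a prescribed number of items
from a prescribed top part of her ranking, two visits per agent suffice to do so.
Hence, with $m$ items and any number of agents, $O(\varepsilon^{-1}\log m)$ visits
per agent can give everybody a $1/(1+\varepsilon)$ fraction of her utility in any
given allocation. A single visit, which makes sincere picking a dominant strategy,
can give everybody a $1/(2+2\ln m)$ fraction. For large $m$ and $r\le\sqrt m$, we
determine the worst-case ratio between the optimal welfare and the best welfare with
$r$ visits. Writing $\lambda=(\ln m)/r$, it is $1+\Theta(\lambda)$ for egalitarian
welfare and $1+\Theta(\lambda/\ln(2+\lambda))$ for utilitarian welfare.
\end{abstract}

\section{Introduction}

Courses, shifts and inherited objects are often shared out by letting people choose
in turn. The order of the turns is called the \emph{policy}, and it can have a large
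effect on welfare. \citet{akwx} study a chair who knows the agents' utilities and
selects the policy. They observe that an unrestricted chair loses nothing by letting
the agents pick, since some policy achieves the optimal utilitarian welfare and some
policy achieves the optimal egalitarian welfare. They then classify the complexity of
the chair's problem when the turns must be spread evenly among the agents.

An optimal policy can be awkward to run. Suppose two agents rank the items in the
same way, but the first values the odd items more than the second does, and the second
values the even items more than the first does. The only policy that maximizes
utilitarian welfare is $1212\ldots$, so the agents must be called back again and
again. A registrar would rather give each student one or two appointments, with a
quota of courses for each. We call a run of consecutive turns by one agent a
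\emph{visit}. How many visits does each agent need for welfare to be nearly optimal?
Does this number grow with the number of agents? What can be achieved with one visit?
The last question also matters for incentives, as an agent who visits only once has no
reason to pick insincerely.

The difficulty is that the chair cannot just merge the turns of a good policy. An agent
whose turn is moved forward may take an item meant for somebody else. That agent then
takes a third agent's item, and so on. An agent who was to receive only a few items
can be left with nothing of value.

Our main tool avoids such chains. Suppose each agent demands some number of items from
some top part of her ranking. We prove that if any allocation meets these demands,
then a policy with two visits per agent meets them exactly. From this we derive
guarantees that hold for all agents simultaneously and do not depend on how many
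agents there are. With $m$ items and non-negative additive utilities, any allocation
can be matched to within a factor $1+\varepsilon$ using $O(\varepsilon^{-1}\log m)$
visits per agent, and to within a factor $2+2\ln m$ using one visit.

We also give lower bounds which, for large $m$, match up to constant factors for any
number of visits up to $\sqrt m$. They separate the two notions of welfare. With one
visit, the worst-case loss is a factor $\Theta(\log m)$ in egalitarian welfare, and a
factor $(1+o(1))\ln m/\ln\ln m$ in utilitarian welfare. Finally, if each agent uses at
most $k$ different positive utility values, then $2k$ visits match any allocation with
no loss at all, whilst $2k-1$ visits may not.

Policies with one visit have been studied before, under the names of quota or
constrained serial dictatorships. The closest work is by \citet{bglm}, who compute the
quotas that maximize \emph{expected} welfare when rankings are drawn at random and
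utilities come from a common scoring vector. We keep instead the informed chair of
\citet{akwx}. We allow arbitrary additive utilities and any number of visits, and we
compare with the best allocation for the \emph{actual} instance.

\section{Welfare and visits}

There are $n$ agents and $m\ge2$ items. Agent $i$ has a non-negative additive utility
function $u_i$ and a strict ranking of the items that is consistent with $u_i$. The
chair knows both, and so knows how ties are broken. A \emph{top segment} of agent $i$
is a set consisting of her first few items in this ranking. An allocation
$A=(A_1,\ldots,A_n)$ is a partition of the items. Its utilitarian welfare is
$\sum_i u_i(A_i)$ and its egalitarian welfare is $\min_i u_i(A_i)$.

A policy is a sequence of $m$ agents. Unless we say otherwise, picking is
\emph{sincere}: at each turn, the agent named takes her highest ranked remaining item.
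A \emph{visit} is a maximal run of consecutive turns of one agent. In an
\emph{$r$-visit policy}, no agent has more than $r$ visits. Thus $11122333$ is a
1-visit policy and $11233321$ is a 2-visit policy.

We often construct a \emph{partial} policy, which has at most $m$ turns. It can be
completed by lengthening its last visit, or by giving every turn to one agent if it is
empty. This lowers nobody's utility, and turns a partial $r$-visit policy into an
$r$-visit policy.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\sc Egalitarian/Utilitarian Price of $r$ Visits}

For an instance with positive optimal welfare, divide the maximum welfare of an
allocation by the maximum welfare of an $r$-visit policy. The \emph{price} is the
supremum of this ratio over all instances with $m$ items and any number of agents. We
write $E(m,r)$ for the egalitarian price and $U(m,r)$ for the utilitarian price.
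\end{minipage}}
\medskip

Both prices will be expressed in terms of
\[
\lambda=\frac{\ln m}{r}.
\]
Statements about $\lambda\to\infty$ are uniform in $m$ and $r$. Note that
$\lambda\to\infty$ implies $m\to\infty$.

\section{Two visits}

A \emph{demand} of agent $i$ consists of a top segment $P_i$ and an integer $d_i\ge1$.
The agents' demands are \emph{feasible} if there are disjoint sets $X_i\subseteq P_i$
with $|X_i|=d_i$. One visit is not always enough to meet feasible demands.

\begin{example}\label{ex:two}
Agent 1 has the ranking $abcd$ and agent 2 has the ranking $abdc$. Each demands two of
her top three items. Under $1122$ or $2211$, the agent who goes first takes $a$ and
$b$, leaving just one acceptable item for the other. The policy $1221$ meets both
demands.
\end{example}

One might expect longer chains of conflicts to need more visits. They do not.

\begin{theorem}\label{thm:two}
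For any feasible demands, there is a partial 2-visit policy in which each agent $i$ has
exactly $d_i$ turns and picks only items of $P_i$. It can be found in polynomial time.
\end{theorem}
\begin{proof}
We simulate an auction, and then read the policy off the final bids.

\emph{The auction.} Each agent $i$ has an integer counter $c_i$, initially zero. Write
$c_i=q_i|P_i|+s_i$ with $0\le s_i<|P_i|$. Agent $i$ bids $q_i+1$ on her top $s_i$ items,
$q_i$ on the rest of $P_i$, and zero on all other items. Adding one to $c_i$ raises
exactly one of her bids. An item with a positive bid is \emph{held} by its highest
bidder, with ties going to the agent of smallest index. While some agent $i$ holds
fewer than $d_i$ items, we add one to $c_i$. Such a step changes the holder of at most
one item, and can only pass that item to $i$. So no agent ever holds more items than
she demands.

\emph{Termination.} We claim that $q_i<n$ whenever $i$ holds fewer than $d_i$ items.
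Suppose instead that $q_i\ge n$. There are only $n-1$ other agents, so some
$h\in\{0,\ldots,n-1\}$ differs from every $q_j$. Let $T=\{j:q_j>h\}$, which contains
$i$. Each $j\in T$ bids at least $h+1$ on every item of $P_j$. Each $j\notin T$ has
$q_j\le h-1$, and so never bids more than $h$. Hence every item of
$\bigcup_{j\in T}P_j$ is held by a member of $T$. By feasibility, there are at least
$\sum_{j\in T}d_j$ such items. But no member of $T$ holds more than she demands, and
$i$ holds fewer. This contradiction proves the claim. The auction therefore stops after
at most $n\sum_i|P_i|\le n^2m$ steps, with each agent $i$ holding exactly $d_i$ items,
all in $P_i$.

\emph{The policy.} For $h\ge1$, let $Y(h,i)$ be the set of items that $i$ holds with a
bid of $h$. Order the pairs $(h,i)$ by decreasing $h$, and then by increasing $i$. For
each pair in this order, give agent $i$ a run of $|Y(h,i)|$ turns. Her bids on $P_i$
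take at most two values, so she has at most two visits.

We show by induction that the run for $(h,i)$ picks exactly $Y(h,i)$. Let $S$ be the
set of items on which $i$ bids at least $h$. This is a top segment of $i$, and it
contains $Y(h,i)$. Every other item of $S$ is held with a bid greater than $h$, or with
a bid of $h$ by an agent of smaller index. By induction, the items already picked are
precisely those of the earlier pairs. So the remaining items of $S$ are exactly those
of $Y(h,i)$, and agent $i$ takes them.
\end{proof}

The proof combines two older ideas. The bidding process is modelled on ascending
auctions for assignment problems \citep{dgs,bertsekas}. Splitting each participant into
two parts, which are then served in sequence, is the idea behind rate splitting for
multiple access channels \citep{ru,gruw}. The extra constraints here are that items are
indivisible and that each part must follow the agent's own ranking.

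\section{Several visits}

To approximate an allocation $A$, we give each agent several demands. List $A_i$ in the
order of $i$'s ranking as $a_{i,1},a_{i,2},\ldots$. A set of \emph{checkpoints} for $i$
is a set of integers $1\le t_1<\cdots<t_D\le|A_i|$. We put $t_0=0$. Different agents may
have different checkpoints, and different numbers of them.

\begin{lemma}\label{lem:check}
Given an allocation and checkpoints for each agent, we can find in polynomial time a
partial policy with the following property. An agent $i$ with checkpoints
$t_1<\cdots<t_D$ has exactly $t_D$ turns and at most $2D$ visits. For each $j$, she
receives at least $t_j$ items that she ranks no lower than $a_{i,t_j}$. Her utility is
at least
\[
\sum_{j=1}^{D}(t_j-t_{j-1})\,u_i(a_{i,t_j}).
\]
\end{lemma}
\begin{proof}
Replace $i$ by $D$ copies with her ranking. Copy $j$ demands $t_j-t_{j-1}$ items from
the top segment that ends at $a_{i,t_j}$. These demands are feasible, since copy $j$ can
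be given the items $a_{i,t}$ with $t_{j-1}<t\le t_j$. Apply Theorem~\ref{thm:two}, and
return the turns of the copies to $i$. This changes none of the picks.
\end{proof}

Our first consequence needs only the rankings.

\begin{theorem}\label{thm:ordinal}
Given the rankings, an allocation $A$ and $0<\varepsilon\le1$, there is a policy with at
most $4+2\log_{1+\varepsilon}m$ visits per agent whose outcome $B$ satisfies
\[
|B_i|=|A_i|\qquad\text{and}\qquad u_i(B_i)\ge\frac{u_i(A_i)}{1+\varepsilon}
\]
for every agent $i$ and all non-negative additive utilities consistent with her ranking.
\end{theorem}
\begin{proof}
An agent with an empty bundle gets no checkpoints. For any other agent, take $|A_i|$
together with the numbers $\lceil(1+\varepsilon)^j\rceil$, $j\ge0$, that do not exceed
$|A_i|$. These are at most $2+\log_{1+\varepsilon}m$ checkpoints. For every integer
$1\le s\le|A_i|$, one of them lies between $s/(1+\varepsilon)$ and $s$.
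Lemma~\ref{lem:check} thus gives $|B_i|=|A_i|$, and
$|B_i\cap P|\ge|A_i\cap P|/(1+\varepsilon)$ for every top segment $P$ of $i$. Finally, any
consistent utility function is a non-negative combination of indicator functions of top
segments.
\end{proof}

As bundle sizes are preserved, the theorem also applies within the class of
\emph{balanced} policies, where all agents have equally many turns.

When the utilities are known, we can place the checkpoints more carefully. The case
$D=1$ of the next lemma is the familiar logarithmic bound for selling at a single price
\citep{ghw}. The proof uses the standard device of a randomly shifted geometric sequence.

\begin{lemma}\label{lem:steps}
Let $v_1\ge\cdots\ge v_k\ge0$ and $D\ge1$. There are integers
$0=t_0<t_1\le\cdots\le t_D\le k$ with
\[
\sum_{j=1}^D(t_j-t_{j-1})\,v_{t_j}\ \ge\ \frac{v_1+\cdots+v_k}{1+(\ln k)/D}.
\]
\end{lemma}
\begin{proof}
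The case $k=1$ is trivial, so let $y=(\ln k)/D>0$. Let $Z$ be zero with probability
$1/(1+y)$, and uniform on $[0,y]$ otherwise. Put $t_j=\lceil e^{(j-1)y+Z}\rceil$, which
is at most $k$. We show that the inequality holds in expectation.

Both sides are linear in $v$, so we may suppose that $v$ consists of $s\ge1$ ones
followed by zeros. The left side is then the largest $t_j$ that is at most $s$. Write
$s=e^{(j-1)y+a}$ with $1\le j\le D$ and $0\le a\le y$. If $Z\le a$, then
$e^{(j-1)y+Z}\le t_j\le s$. The expectation of the left side is therefore at least
\[
\frac{e^{(j-1)y}}{1+y}\Bigl(1+\int_0^a e^z\,dz\Bigr)=\frac{s}{1+y},
\]
as required.
\end{proof}

\begin{theorem}\label{thm:several}
Given an allocation $A$ and $r\ge2$, we can find in polynomial time an $r$-visit policy
that gives every agent $i$ with $A_i\neq\emptyset$ a utility of at least
\[
\frac{u_i(A_i)}{1+(\ln|A_i|)/\lfloor r/2\rfloor}.
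\]
\end{theorem}
\begin{proof}
For each agent, choose at most $\lfloor r/2\rfloor$ checkpoints to maximize the sum in
Lemma~\ref{lem:check}. This can be done by a dynamic program whose state is the number of
checkpoints used and the position of the last one. Lemma~\ref{lem:steps}, with
$v_t=u_i(a_{i,t})$, shows that the maximum is large enough. Now apply
Lemma~\ref{lem:check}.
\end{proof}

\section{One visit}

To get from two visits to one, we cancel the shorter visit. This is safe because of a
standard monotonicity property of sincere picking (see \citealp{css}, for related
results).

\begin{lemma}\label{lem:delete}
If some turns are deleted from a partial policy, then at each remaining turn the agent
picks an item that she ranks at least as high as the one she picked at that turn before.
\end{lemma}
\begin{proof}
Run the two policies side by side. Let $S$ and $S'$ be the sets of items picked so far
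under the original and the shorter policy. We show by induction that $S'\subseteq S$. A
deleted turn only enlarges $S$. At any other turn, the agent picks her best item $x$
outside $S$ in one run, and her best item $x'$ outside $S'$ in the other. Since
$S'\subseteq S$, either $x'=x$, or she ranks $x'$ above $x$ and so $x'\in S$. In both
cases the inclusion is preserved and the claim holds at this turn.
\end{proof}

\begin{theorem}\label{thm:one}
For any feasible demands, some 1-visit policy gives each agent $i$ at least
$\lceil d_i/2\rceil$ items of $P_i$. For any allocation $A$, some 1-visit policy gives
each agent $i$ with $A_i\ne\emptyset$ a utility of at least
$u_i(A_i)/(2+2\ln|A_i|)$. Both policies can be found in polynomial time.
\end{theorem}
\begin{proof}
Take the partial policy of Theorem~\ref{thm:two} and keep only one longest visit of each
agent. Agent $i$ retains at least $\lceil d_i/2\rceil$ turns. By Lemma~\ref{lem:delete},
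she still picks items of $P_i$ at these turns.

For the second claim, let $d_i$ maximize $t\,u_i(a_{i,t})$ over $t$, and let $P_i$ end at
$a_{i,d_i}$. The allocation $A$ shows that these demands are feasible. By the first
claim, each agent can be given a utility of at least $d_i\,u_i(a_{i,d_i})/2$. Now use
Lemma~\ref{lem:steps} with $D=1$.
\end{proof}

Example~\ref{ex:two} shows that the fraction one half in the first claim cannot be raised.

The guarantee of Theorem~\ref{thm:one} survives strategic picking. Once a 1-visit policy
is fixed, an agent cannot affect which items are left for her visit, and she has no
later turns to plan for. Sincere picking is thus a dominant strategy. If no agent values
two items equally, it gives the only subgame perfect equilibrium allocation. This
concerns the picking alone: we still suppose that the chair knows the true utilities.

Other policies are open to manipulation \citep{knwx}. In fact, the chair may be unable to
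reach the optimum with any of them.

\begin{remark}\label{rem:spe}
With three agents and four items, it can happen that no policy has a subgame perfect
equilibrium that maximizes utilitarian welfare.
\end{remark}
\begin{proof}
Take the utilities
\[
\begin{array}{c|cccc}
 & a & b & c & d\\ \hline
1 & 10 & 7 & 6 & 2\\
2 & 9 & 8 & 0 & 1\\
3 & 9 & 0 & 8 & 1
\end{array}
\]
The unique optimum gives $a$ and $d$ to agent 1, for a utility of 12, and gives $b$ to
agent 2 and $c$ to agent 3. Agents 2 and 3 must have one turn each, so they pick
sincerely. Agent 1 must start, or she loses $a$. If her second turn is not last, she can
secure $a$ and one of $b,c$, which is worth at least 16. Under $1231$ she can start with
$c$, and under $1321$ with $b$. In both cases the others take $a$ and $d$, and she obtains
$b$ and $c$, worth 13. So she does better than 12 in every equilibrium of these policies.
\end{proof}

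\section{Egalitarian welfare}

Applying Theorems~\ref{thm:several} and~\ref{thm:one} to an optimal allocation bounds both
prices by $2+2\ln m$ when $r=1$, and by $1+(\ln m)/\lfloor r/2\rfloor$ when $r\ge2$. In
particular,
\begin{equation}\label{eq:upper}
E(m,r)\le1+3\lambda\quad\text{and}\quad U(m,r)\le1+3\lambda\qquad\text{for all }m\ge3.
\end{equation}
For egalitarian welfare, linear growth in $\lambda$ cannot be avoided.

\begin{theorem}\label{thm:egal}
As $m\to\infty$, we have $E(m,r)\ge(1-o(1))\lambda$ uniformly in $r$. This holds even when
all agents have the same ranking.
\end{theorem}
\begin{proof}
Everybody ranks the items in the order $1,\ldots,m$, so turn $t$ takes item $t$. Let
$s=\lceil\ln m\rceil\ge2$, let $k=\lfloor m/s\rfloor$, and let
$H=1+\frac12+\cdots+\frac1k\ge\ln(m/s)$. One agent, the \emph{collector}, values item $t$
at $s/t$. For each $t\le m$ that is not a multiple of $s$, there is a \emph{guard} $t$ who
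values each of the items $1,\ldots,t$ at $H$ and all others at zero. Giving item $t$ to
guard $t$, and the multiples of $s$ to the collector, yields an egalitarian welfare of $H$.

Consider an $r$-visit policy with positive egalitarian welfare, and a visit of the
collector that covers turns $a+1,\ldots,b$. Every guard $t\le b$ needs one of the first $b$
items, and hence one of the first $a$. So $a\ge b-b/s$, that is, $b-a\le a/(s-1)$. The
visit is therefore worth at most $(b-a)s/(a+1)<s/(s-1)$ to the collector. Her utility is
less than $rs/(s-1)$, and so
\[
E(m,r)\ge\Bigl(1-\frac1s\Bigr)\frac{\ln(m/s)}{r}=(1-o(1))\lambda .
\]
\end{proof}

\section{Utilitarian welfare}

A utilitarian chair can do better. If an item goes to the wrong agent, its value to that
agent still counts. We exploit this by giving different agents different thresholds.

\begin{theorem}\label{thm:utilup}
Let $r\le m$, and let $G\ge2$ be the least integer with $G^{rG-1}\ge m$. We can find in
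polynomial time an $r$-visit policy whose utilitarian welfare is at least $1/(G+2)$ of
the optimum.
\end{theorem}
\begin{proof}
Let $p(x)=\max_iu_i(x)$, so that the optimal welfare is $W=\sum_xp(x)$. We may suppose
$W>0$ and scale the utilities so that $\max_xp(x)=1$. Then $W\ge1$.

Give each agent an independent and uniformly random residue modulo $G$. The policy has
phases $j=1,\ldots,rG$. An agent is \emph{active} in phase $j$ if her residue is
$j\bmod G$. In phase $j$, each active agent in order of index gets just enough turns to
take all the remaining items that she values at $G^{-j}$ or more. Every agent is active in
$r$ phases, so this is a partial $r$-visit policy.

Consider an item $x$ with $p(x)\ge G^{-rG}$, and let $j\ge1$ be least with
$p(x)\ge G^{-j}$. Then $G^{-j}\ge p(x)/G$, and nobody takes $x$ before phase $j$. Fix an
agent $i$ with $u_i(x)=p(x)$, and condition on the residues of all other agents. Suppose
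one of them is active in phase $j$ and values $x$ at $G^{-j}$ or more. Then $x$ is
certainly taken in this phase, and contributes at least $p(x)/G$ whoever takes it.
Otherwise, agent $i$ takes $x$ in phase $j$ with probability $1/G$. In both cases the
expected contribution of $x$ is at least $p(x)/G$.

The items with $p(x)<G^{-rG}$ contribute at most $mG^{-rG}\le1/G\le W/G$ to the optimum. The
expected welfare is therefore at least $(1-1/G)W/G\ge W/(G+2)$.

To remove the randomness, note that an agent's residue determines the first phase, if any,
in which she would take $x$. The item goes to the agent for whom this phase is earliest,
with ties broken by index. These phases are independent across agents. So we can compute
the expected welfare of the partial policy in polynomial time, even when some residues are
fixed. We then fix the residues one by one without lowering this expectation.
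\end{proof}

For the lower bound we use \emph{layered} instances. These have $n$ agents, levels
$\ell=0,\ldots,L-1$, and real parameters $K>1$ and $1/K<\kappa<1$. At level $\ell$, each
agent \emph{owns} a \emph{lot} of $\lceil K^\ell\rceil$ items. Each of these items is worth
$K^{-\ell}$ to its owner and $\kappa K^{-\ell}$ to everybody else. A lot is thus worth
between 1 and 2 to its owner, and exactly 1 if $K$ is an integer. Utilitarian welfare is
maximized by giving each lot to its owner. We add items of no value to anyone to bring the
total to $m$.

\begin{lemma}\label{lem:lots}
Under an $r$-visit policy for a layered instance, fewer than $rn+L$ lots contain an item
that is picked by its owner.
\end{lemma}
\begin{proof}
Consider the picks in which an agent takes an item that she owns. If such a pick is at level
$\ell$, then all items of smaller level have gone, since she values each of them at
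$\kappa K^{1-\ell}>K^{-\ell}$ or more. So the levels of these picks never decrease. If two
successive such picks come from different lots, then either the level has increased or a new
visit has begun. The former happens at most $L-1$ times and the latter at most $rn-1$ times.
Hence at most $rn+L-1$ lots occur.
\end{proof}

\begin{theorem}\label{thm:util}
As $\lambda\to\infty$, we have $U(m,r)=(1+o(1))\,\lambda/\ln\lambda$.
\end{theorem}
\begin{proof}
If $(G-1)\ln G\ge\lambda$, then $G^{rG-1}\ge G^{r(G-1)}\ge m$. So the integer $G$ in
Theorem~\ref{thm:utilup} is at most $(1+o(1))\lambda/\ln\lambda$, which gives the upper
bound.

For the lower bound, take the layered instance with $n=K=\lceil\lambda\rceil\ge3$,
$\kappa=2/K$ and $L=\lfloor\ln(m/2)/\ln K\rfloor$. Its lots contain
$K(K^L-1)/(K-1)\le2K^L\le m$ items, and its optimal welfare is $nL$. Under an $r$-visit
policy, items picked by their owners contribute at most $rn+L$ by Lemma~\ref{lem:lots}. All
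other items contribute at most $\kappa nL=2L$. Hence
\[
U(m,r)\ge\frac{nL}{rn+3L}=\frac{1}{r/L+3/K}.
\]
Here $r/L=(1+o(1))(\ln\lambda)/\lambda$, and $3/K\le3/\lambda$ is of smaller order.
\end{proof}

With $\kappa=2/K$ and any integers $n\ge2$ and $K\ge3$, the same argument gives a ratio of
at least $1/(r/L+1/n+2/K)$. So if we fix both $n$ and $r$ and let the number of items grow,
the worst-case ratio tends to $n$. That ratio is already guaranteed by giving every turn to
the agent with the largest total utility.

\section{Nearly optimal welfare}

It remains to consider small $\lambda$, where visits are plentiful. Here two agents are
enough to show that~\eqref{eq:upper} has the right order for both kinds of welfare.

\begin{theorem}\label{thm:small}
If $m\ge2^{16}$ and $r\le\sqrt m$, then $E(m,r)$ and $U(m,r)$ are both at least
$1+(1-e^{-\lambda/32})/8$. This holds even with two agents.
\end{theorem}
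\begin{proof}
Take the layered instance with $n=2$, $L=4r$, $K=(m/(16r))^{1/L}$ and $\kappa=K^{-1/2}$. We
have $m/(16r)\ge m^{1/4}$, so $K>1$ and $\kappa\le e^{-\lambda/32}$. There are $8r$ lots,
which together contain at most $16rK^L=m$ items. The optimal utilitarian welfare $W$ is at
most $16r$.

By Lemma~\ref{lem:lots}, an $r$-visit policy gives at least $2r$ lots entirely to the agent
who does not own them. Each of these loses at least $1-\kappa$. So the utilitarian welfare is
at most $(1-(1-\kappa)/8)W$, and the egalitarian welfare is at most half of this. By symmetry,
the optimal egalitarian welfare is $W/2$. Both ratios are thus at least $1+(1-\kappa)/8$.
\end{proof}

\begin{corollary}\label{cor:main}
For $m\ge2^{16}$ and $1\le r\le\sqrt m$, with absolute implied constants,
\[
E(m,r)=1+\Theta(\lambda)\qquad\text{and}\qquad
U(m,r)=1+\Theta\Bigl(\frac{\lambda}{\ln(2+\lambda)}\Bigr).
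\]
\end{corollary}
\begin{proof}
Let $\lambda_0$ be a sufficiently large constant. For $\lambda\ge\lambda_0$,
use~\eqref{eq:upper} with Theorems~\ref{thm:egal} and~\ref{thm:util}. For
$\lambda\le\lambda_0$, use~\eqref{eq:upper} with Theorem~\ref{thm:small}.
\end{proof}

In particular, for fixed $0<\varepsilon\le1$ and large $m$, we find that
$\Theta(\varepsilon^{-1}\log m)$ visits per agent are necessary and sufficient to guarantee
either kind of welfare to within a factor $1+\varepsilon$.

\section{Few utility values}

Agents are often asked to score items on a short scale. In this case a few visits lose
nothing, and we can say exactly how many are needed.

\begin{theorem}\label{thm:few}
Suppose each agent gives the items at most $k\ge1$ different positive utilities. Then for any
allocation $A$, some $2k$-visit policy gives every agent $i$ a utility of at least
$u_i(A_i)$. For every $k$, this is false with $2k-1$ in place of $2k$.
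\end{theorem}
\begin{proof}
For the first claim, put a checkpoint at the last item of $A_i$ with each positive value, and
apply Lemma~\ref{lem:check}.

For the second, take $n=2k$ agents. Let $w_\ell=(n+1)^{k-\ell}$ for $\ell=1,\ldots,k$, and let
$w_{k+1}=0$. Level $\ell\le k$ has $n$ \emph{common} items, each worth $w_\ell$ to everybody.
It also has one \emph{private} item for each agent, worth $w_\ell$ to her and $w_{\ell+1}$ to
the others. Each agent ranks the items level by level. Within a level, she ranks the common
items first, then her own private item, then the other private items. This is consistent with
her utilities. Let $A$ give each agent her private items and one common item of each level.

Suppose a policy gives everybody at least her utility in $A$. As $A$ maximizes utilitarian
welfare, everybody gets exactly this utility, and each private item goes to its own agent. The
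common items of each agent are then worth $\sum_\ell w_\ell$. She has at most $n$ from each
level, so by uniqueness of expansions in base $n+1$ she has exactly one from each level.

No private item of level $\ell$ is picked before all common items of level $\ell$ have gone. No
common item of level $\ell+1$ is picked before all private items of level $\ell$ have gone. The
policy therefore consists of $2k$ rounds, in each of which every agent picks once. Two
consecutive turns can belong to the same agent only at the $2k-1$ boundaries between rounds. So
there are at least $2kn-(2k-1)>(2k-1)n$ visits in total, and some agent has at least $2k$.
\end{proof}

When $k=1$, each agent \emph{approves} some items and values them all equally. Here the second
visit also changes the complexity of the chair's problem. The {\sc Possible Egalitarian Welfare}
problem of \citet{akwx} asks whether some policy in a given class has egalitarian welfare at
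least a given number $t$.

\begin{theorem}\label{thm:np}
Suppose the utilities of each agent $i$ lie in $\{0,w_i\}$, where the positive integers $w_i$
are given in binary. Then {\sc Possible Egalitarian Welfare} for $r$-visit policies can be
solved in polynomial time for every $r\ge2$, and is NP-complete for $r=1$.
\end{theorem}
\begin{proof}
We may suppose $t>0$. Agent $i$ needs $d_i=\lceil t/w_i\rceil$ approved items. For $r\ge2$,
Theorem~\ref{thm:two} shows that the answer is yes exactly when these demands are feasible. This
is a bipartite matching problem.

For $r=1$, the policy is a certificate. We reduce from {\sc 3-Partition}, which is NP-complete
with numbers in unary \citep{gj}. We are given integers $a_1,\ldots,a_{3q}$, each strictly
between $B/4$ and $B/2$, with sum $qB$. We must decide if they can be split into $q$ groups of
sum $B$. By doubling, we may suppose that $B$ and all the $a_i$ are even.

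There are \emph{line} items $1,\ldots,q(B+1)$ and further items $z_1,\ldots,z_q$. For each $i$, a
\emph{number} agent approves all line items, ranks them in increasing order, and demands $a_i$
items. For each $j\le q$, a \emph{separator} demands two items and approves, in this order,
\[
1,\ 2,\ \ldots,\ j(B+1)-1,\ z_j,\ j(B+1).
\]
Let $t$ be the product of all the demands, and let an agent with demand $d$ value her approved
items at $t/d$. The demands sum to the number of items. So a policy has welfare at least $t$
exactly when every agent picks as many items as she demands and approves all of them.

Given a partition, we call the agents of the first group, then the first separator, then the
agents of the second group, and so on. Separator $j$ takes $z_j$ and $j(B+1)$, and all demands
are met.

Conversely, suppose a 1-visit policy meets all demands. Every pick is approved, so the line items
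go in increasing order. Only separator $j$ approves $z_j$, so she takes it, and at that time the
line items up to $j(B+1)-1$ have gone. Her other pick comes immediately before or after. It is
thus $j(B+1)-1$ or $j(B+1)$. The separators therefore visit in order, and the number agents who
precede separator $j$ take $jB-1$ or $jB$ items. This count is a sum of some of the $a_i$, so it
is even and equals $jB$. Hence the separators cut the number agents into groups of sum $B$.
\end{proof}

\section{Other related work}

\citet{bk} show that the outcomes of sincere picking are exactly the allocations that are
efficient in an ordinal sense. It follows that any allocation can be matched, for every agent, by
some policy. Their argument builds the policy one turn at a time and does not limit the number of
visits. Lemma~\ref{lem:check} gives the same conclusion when every position is a checkpoint, and
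shows that the number of visits need only depend on the number of checkpoints.

\citet{awx} ask which items an agent can or must receive under balanced, recursively balanced and
alternating policies. \citet{csy} find the worst-case egalitarian loss of a fixed recursively
balanced policy against other policies with the same first round. Recursively balanced and
alternating policies force the turns of an agent apart, whilst we force them together.
\citet{bl} introduced the problem of choosing a policy to maximize expected welfare, on which the
work of \citet{bglm} builds.

Serial dictatorships with quotas arise in characterizations of strategyproof rules
\citep{papai}. \citet{alw} use them to obtain a logarithmic approximation of maximin shares for
chores. Their quotas do not depend on the agents' costs, and their benchmark is each agent's
share. Our benchmark is an arbitrary allocation of goods, so our policy must depend on the
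instance. \citet{cr} study the best order in which to let agents each take a single action, and
define a price of serial dictatorship in the same spirit as our prices. They do not consider
grouping several turns of one agent.

\section{Conclusions}

We have asked how much welfare an informed chair gives up by calling each agent only a few times.
Two visits meet any feasible demands on top segments. As a result, one visit comes within a
logarithmic factor of any allocation for every agent, and logarithmically many visits come
arbitrarily close. Table~\ref{tab:summary} collects the prices.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}\hline
 & one visit, $m\to\infty$ & $r\le\sqrt m$ visits, $m\ge2^{16}$\\ \hline
Egalitarian price & between $(1-o(1))\ln m$ and $2+2\ln m$ & $1+\Theta(\lambda)$\\ \hline
Utilitarian price & $(1+o(1))\ln m/\ln\ln m$ & $1+\Theta(\lambda/\ln(2+\lambda))$\\ \hline
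\end{tabular}
\caption{Prices with $m$ items and any number of agents, where $\lambda=(\ln m)/r$.}
\label{tab:summary}
\end{table}

Two questions remain open. First, our bounds on the egalitarian price of one visit differ by a
factor of two. What is the right constant? Second, when agents pick strategically, one visit
secures the guarantees in the first column, and Remark~\ref{rem:spe} shows that the utilitarian
optimum can be out of reach. Can a chair who is allowed more visits always secure a constant
fraction of the optimum in subgame perfect equilibrium?

\end{document}
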